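# THE EXPONENTIAL COST OF INEXACT GRADIENTS IN ZERO-SUM BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated bilevel methods can tolerate hypergradient errors proportional to the target accuracy $\epsilon$, but they build their hypergradients from exact gradients. This paper determines the cost of errors in the gradients themselves for unconstrained zero-sum bilevel problems, that is, smooth nonconvex–strongly-concave minimax problems. Let $L$ be the smoothness constant, $\kappa$ the condition number, and $\Delta$ the initial gap, with $\kappa$ and $L\Delta/\epsilon^2$ above an absolute constant. Suppose every gradient has an adversarial error of norm at most $\sigma\le\epsilon/400$. We prove that the dimension-free deterministic complexity of finding a point whose joint gradient has norm at most $\epsilon$ is
$$\sqrt\kappa\,\frac{L\Delta}{\epsilon^2}\,\exp\!\Big(\Theta\Big(\frac{\kappa\sigma^2}{\epsilon^2}\Big)\Big),$$
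up to logarithmic factors. An error equal to a small fixed fraction of $\epsilon$ is harmless for either level alone, yet it makes the nested problem exponentially hard in $\kappa$. The lower bound holds even with exact function values and exact upper-level partial gradients. The upper bound uses inexact gradients only.

## 1 INTRODUCTION

A bilevel problem minimizes an objective $f(x,y)$ subject to $y$ minimizing a second objective $g(x,\cdot)$. We study the zero-sum case $g=-f$, which is used to model adversarial and robust training:
$$\min_{x\in\mathbb R^{d_x}}\varphi(x),\qquad\text{where }\ \varphi(x)=\max_{y\in\mathbb R^{d_y}}f(x,y).\tag{1}$$
Here $f$ is strongly concave in $y$ and may be nonconvex in $x$. The penalty reformulations behind fully first-order methods for general bilevel problems [1; 2; 3] also have this form, because the negative of the lower-level value function is the maximum of a strongly concave function.

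Our starting point is a feature of the restarted accelerated method in [1]. Its outer loop keeps an accelerated rate when every hypergradient has an error as large as a fixed fraction of $\epsilon$, about $\epsilon/2000$. Those hypergradients come from accurate inner solves with exact gradients. If gradients are rounded, compressed, or produced by a truncated computation, the inner loop has an error floor that more iterations cannot remove.

This raises two questions: (i) can some method tolerate an error proportional to $\epsilon$ in the gradients themselves, and (ii) at what cost? For nonconvex minimization alone, or strongly concave maximization alone, the gradient method tolerates such an error at a constant-factor cost. For Problem (1), we show that a dimension-free method still exists, but that its cost must be exponential in the condition number.

### 1.1 Related Work

**Bilevel and minimax optimization:** With exact gradients, Problem (1) can be solved in $\tilde{\mathcal O}(\sqrt\kappa L\Delta\epsilon^{-2})$ queries [4]. Lower bounds of the same order for $\|\nabla\varphi\|\le\epsilon$ appear in [5; 6], and [7] studies the dependence on $\kappa$ for general bilevel problems. Exponential query lower bounds are known for Brouwer fixed points [8] and for constrained nonconvex–nonconcave problems [9]. Our hard instances are strongly concave in $y$ and are easy with exact gradients.

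**Inexact oracles:** The effect of errors on convex minimization is analyzed in [10], and [11] gives recent lower bounds for relative errors. Biased derivatives in nonconvex minimization are treated in [12], and roundoff in a particular Hessian-free bilevel method in [13]. The closest result to ours is that of [14]: inner maximization to accuracy $\zeta$ suffices for Moreau-envelope stationarity of order $\sqrt{L\zeta}$. With strong concavity modulus $\mu$, gradient errors of size $\sigma$ allow $\zeta\approx\sigma^2/\mu$, so this guarantee stops at $\epsilon\approx\sqrt\kappa\sigma$. We know of no earlier complexity characterization for $\sigma\ll\epsilon\ll\sqrt\kappa\sigma$.

**Techniques:** The partial envelope in Section 2 is the dual function used to analyze smoothed descent–ascent [15]. Lemma 4 is a known type of estimate for Nesterov's method [16]; compare [17, Lemma F.4]. Our lower bound uses the gated links and resisting oracle of [18]. It also stretches a scalar into a block, as in decentralized lower bounds [19] and the block chains of [20]. The new ingredients are a recursive backtracking scheme and a tree of hidden lower-level directions.

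Table 1: Complexity bounds for Problem (1). The constants $c,C>0$ are absolute.

| Result | Gradient error | Criterion | Queries |
|---|---|---|---|
| [4] | $0$ | $\Vert\nabla f\Vert\le\epsilon$ | $\tilde{\mathcal O}(\sqrt\kappa L\Delta\epsilon^{-2})$ |
| [5; 6] | $0$ | $\Vert\nabla\varphi\Vert\le\epsilon$ | $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ |
| Theorem 1 | $\sigma\le\epsilon/400$ | $\Vert\nabla f\Vert\le\epsilon$ | $\tilde{\mathcal O}(\sqrt\kappa L\Delta\epsilon^{-2}e^{C\kappa\sigma^2/\epsilon^2})$ |
| Theorem 2 | any $\sigma\ge0$ | either | $\Omega(\sqrt\kappa L\Delta\epsilon^{-2}e^{c\kappa\sigma^2/\epsilon^2})$ |

### 1.2 Our Contribution

1. We give a deterministic, dimension-free method that reaches $\|\nabla f\|\le\epsilon$ whenever $\sigma\le\epsilon/400$. This error tolerance does not depend on $\kappa$.
2. We prove a deterministic lower bound that matches its cost up to logarithmic factors and the constant in the exponent, for $\kappa$ and $L\Delta/\epsilon^2$ above an absolute constant. The overhead caused by errors is polynomial in $\kappa$ exactly when $\sigma=\mathcal O(\epsilon\sqrt{\log\kappa/\kappa})$.
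3. We show that a Hölder continuous Hessian does not remove the exponential dependence on $\kappa$ at fixed accuracy. We also extend the lower bound to inexact lower-level solvers and to randomized gradient methods with bounded queries.

**Organization.** Section 2 fixes the model, and Section 3 describes the method. Section 4 states the complexity results. Section 5 constructs the hard instance, and Section 6 lists open questions. Proofs are in the appendix.

**Notation.** Norms are Euclidean for vectors and operator norms otherwise. The symbol $\nabla f$ denotes the joint gradient. Constants in $\mathcal O,\Omega,\Theta$ are absolute. A Hessian is $(\nu,H)$-Hölder if $\|\nabla^2f(z)-\nabla^2f(z')\|\le H\|z-z'\|^\nu$ for all $z\ne z'$.

## 2 PRELIMINARIES

**Assumption 1.** *The function $f$ satisfies the following conditions.*

*i. Its gradient is $L$-Lipschitz.*

*ii. It is $\mu$-strongly concave in $y$. We write $\kappa=L/\mu$.*

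*iii. We have $\varphi(0)-\inf\varphi\le\Delta$ and $\varphi(0)-f(0,0)\le\Delta$.*

Unlike [1], we do not assume that $f$ is Lipschitz in $y$, since this would exclude the zero-sum case.

**Definition 1 (Inexact oracle).** *A $\sigma$-inexact oracle answers a query $z=(x,y)$ with a vector $\hat\nabla f(z)$ satisfying $\|\hat\nabla f(z)-\nabla f(z)\|\le\sigma$. The error may depend on the query history. We denote by $\mathcal N$ the smallest number of queries with which a deterministic algorithm outputs a point with $\|\nabla f(z)\|\le\epsilon$, for every such oracle and every $f$ satisfying Assumption 1, in all dimensions.*

**Remark 1.** A small joint gradient can be certified by one oracle answer. In contrast, $\|\nabla\varphi\|\le\epsilon$ cannot be guaranteed from inexact gradients once $\sigma>2\epsilon/\kappa$. Indeed, for $\kappa\ge2$ and $\Delta\ge\sigma^2/(2\mu)$, the functions $\frac L2xy-\frac\mu2y^2\pm\sigma y$ satisfy Assumption 1 and share a $\sigma$-inexact oracle. Their hypergradients differ by $\kappa\sigma$ everywhere.

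Our method works with the partial envelope
$$\psi(w,y)=\min_x\big\{f(x,y)+L\|x-w\|^2\big\},\qquad \Phi(w)=\max_y\psi(w,y).\tag{2}$$
The function being minimized is $L$-strongly convex. Denote its minimizer by $x(w,y)$.

**Lemma 1.** *Under Assumption 1:*

*i. $\nabla\psi(w,y)=\nabla f(x(w,y),y)$, and $\nabla_w\psi(w,y)=2L(w-x(w,y))$.*

*ii. $\nabla\psi$ is $2L$-Lipschitz, and $\psi$ is $\mu$-strongly concave in $y$.*

*iii. $\Phi(0)-\inf\Phi\le\Delta$.*

The next lemma shows that averaging two lower-level points gains value whenever their upper-level gradients disagree. The gain does not depend on $\mu$.

**Lemma 2.** *Under Assumption 1, let $\tilde\psi(w,y)=\psi(w,y)+r(y)$, where $\nabla r$ is $\mu$-Lipschitz. Then*
$$\tilde\psi\Big(w,\frac{y+y'}2\Big)\ge\frac{\tilde\psi(w,y)+\tilde\psi(w,y')}2+\frac{\|\nabla_w\psi(w,y)-\nabla_w\psi(w,y')\|^2}{32L}.$$

## 3 RESTARTED BACKTRACKING WITH INEXACT GRADIENTS

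Throughout Sections 3 and 4.1, Assumption 1 holds and $\sigma\le\epsilon/400$. Enlarging $\sigma$ if necessary, we also assume $\sigma\ge\epsilon/(400\sqrt\kappa)$. This changes $\kappa\sigma^2/\epsilon^2$ by less than one. Set
$$\eta=8\sigma,\quad \zeta=\frac{3\eta^2}{\mu},\quad \delta=\frac{\epsilon^2}{32L},\quad h=\frac{3\delta}{2\epsilon},\quad n=\Big\lceil\frac{88\zeta}\delta\Big\rceil+14,\quad W_0=\frac{7\zeta}\delta+1.\tag{3}$$

One descent step gains about $\delta$, while the lower-level maximum is uncertain by about $\zeta$. The method therefore treats descent steps as tentative and keeps up to $n=\mathcal O(1+\kappa\sigma^2/\epsilon^2)$ of them on a stack. When a step is undone, the lower-level point found after it is used to improve the one before it.

**Stopping Rule.** Whenever an oracle answer has norm at most $\epsilon-\sigma$, the whole algorithm stops and outputs that query. Its true gradient has norm at most $\epsilon$. In every other answer, at least one of the two blocks has norm at least $2\epsilon/3$.

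**Envelope Gradients.** The subroutine $\mathrm{Grad}(w,y)$ starts at $x^0=w$ and iterates $x^{j+1}=w-\hat\nabla_xf(x^j,y)/(2L)$ until $\|x^{j+1}-x^j\|\le3\sigma/L$. It returns the last oracle answer, whose blocks we write as $(\hat p(w,y),\hat q(w,y))$.

**Lemma 3.** *The output of $\mathrm{Grad}(w,y)$ is within $\eta$ of $\nabla\psi(w,y)$. It takes $\mathcal O(\log(2+\|\nabla\psi(w,y)\|/\sigma))$ queries.*

**Lower-Level Solves.** The subroutine $\mathrm{AGD}(w,y)$ sets $v=y$, $\theta=\sqrt{\mu/(2L)}$ and $\bar G=\|\hat q(w,y)\|+\eta$. It performs $\lceil(4/\theta)\ln(\bar G/\eta)\rceil$ steps of
$$\xi=\frac{y+\theta v}{1+\theta},\qquad y^+=\xi+\frac{\hat q(w,\xi)}{2L},\qquad v^+=(1-\theta)v+\theta\xi+\frac\theta\mu\hat q(w,\xi),\tag{4}$$
with one call of Grad per step, and returns the final $y$.

**Lemma 4.** *The output $y'$ of $\mathrm{AGD}(w,y)$ satisfies $\psi(w,y')\ge\Phi(w)-\zeta$. All iterates lie within $\mathcal O(\bar G/\mu)$ of the starting point.*

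**Restart Condition.** Each epoch has an anchor $(w_0,y_0)$ whose second component was produced by AGD at $w_0$. Write $\psi_0=\psi(w_0,y_0)$. Let $G=2\sqrt{L\zeta}+2Lnh$ and $m_0=\lceil2G/\eta\rceil$. For a candidate $(w,y')$, put $d_w=w-w_0$ and $d=y'-y_0$, and compute
$$I=\frac1{m_0}\sum_{i=0}^{m_0-1}\Big[\big\langle\hat p(w_0+\tfrac i{m_0}d_w,y_0),d_w\big\rangle+\big\langle\hat q(w,y_0+\tfrac i{m_0}d),d\big\rangle\Big],\qquad E=2\eta(\|d_w\|+\|d\|).$$
The method restarts at the candidate if
$$I+E\le-\zeta-\delta.\tag{5}$$

**Lemma 5.** *Suppose $\|w-w_0\|\le nh$ and $y'=\mathrm{AGD}(w,y_0)$. Then $\|\nabla_y\psi(w,y_0)\|\le G$ and $|\psi(w,y')-\psi_0-I|\le E$. If (5) holds, then $\Phi(w)\le\Phi(w_0)-\delta$.*

**Algorithm 1** Restarted Backtracking

```
w0 ← 0,  y0 ← AGD(0, 0)
repeat  Lift(0, w0, y0, W0)          (one epoch)
until the stopping rule applies

procedure Lift(k, w, y, W)
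    if k = n then
        y' ← AGD(w, y0)
        if (5) holds then
            (w0, y0) ← (w, y'); discard all active calls; begin a new epoch
        return y'
    while W > 1/4 do
        (p̂, q̂) ← Grad(w, y)
        if ‖q̂‖ ≥ 2ϵ/3 then
            y ← y + ϵ q̂ / (8L‖q̂‖),   W ← W − 1
        else
            y' ← Lift(k+1, w − δ p̂/‖p̂‖², y, W+1)
            y ← (y + y')/2,          W ← W/2
    return y
```

A recursive call is made only when $\|\hat p\|\ge2\epsilon/3$, so it moves $w$ by at most $h$. Hence Lemma 5 applies at depth $n$.

## 4 COMPLEXITY ANALYSIS

### 4.1 Tools for Analysis

Fix an epoch. The uncertainty $E$ grows with the distance travelled by $y$. To absorb it, we add the Huber function
$$r(y)=\begin{cases}\frac\mu2\|y-y_0\|^2,&\|y-y_0\|\le4\eta/\mu,\\ 4\eta\|y-y_0\|-8\eta^2/\mu,&\text{otherwise},\end{cases}$$
and study $\tilde\psi=\psi+r$. The function $r$ is $4\eta$-Lipschitz, has a $\mu$-Lipschitz gradient, and satisfies
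$$4\eta\|y-y_0\|-3\zeta\le r(y)\le4\eta\|y-y_0\|.\tag{6}$$
Assign to depth $k$ the target value $\tau_k=\psi_0+W_0\delta-k\delta/4$. The argument $W$ bounds the shortfall from this target in units of $\delta$.

**Lemma 6.** *Suppose a call $\mathrm{Lift}(k,w,y,W)$ in Algorithm 1 starts with $\tilde\psi(w,y)\ge\tau_k-W\delta$ and returns $y^+$. Then $\tilde\psi(w,y^+)\ge\tau_k-\delta/4$.*

The target at depth zero is too high to be met, which forces the epoch to end in another way.

**Lemma 7.** *Every epoch ends through the stopping rule or through (5). It contains at most $10^nW_0$ passes through the while loop and at most $10^nW_0$ calls at depth $n$.*

### 4.2 Main Results

Let $\Lambda=\ln(2+\kappa+L\Delta/\epsilon^2)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumption 1, given any $\sigma$-inexact oracle with $\sigma\le\epsilon/400$, Algorithm 1 outputs a point with $\|\nabla f\|\le\epsilon$ after at most*
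$$C\Lambda^2\sqrt\kappa\,\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\exp\Big(\frac{C\kappa\sigma^2}{\epsilon^2}\Big)$$
*queries.*

The lower bound allows an additional Hölder condition. Taking $H=\infty$ removes it.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\sigma\ge0$, $\nu\in[0,1]$ and $H\in(0,\infty]$. Put*
$$\ell=\min\big\{L,(H\epsilon^\nu)^{1/(1+\nu)}\big\},$$
*and suppose $\mu\le c\ell$ and $\epsilon^2\le c\ell\Delta$. Consider a deterministic algorithm that makes at most*
$$c\,\sqrt\kappa\,\frac{\sqrt{L\ell}\,\Delta}{\epsilon^2}\exp\Big(\frac{c\,\ell\sigma^2}{\mu\epsilon^2}\Big)\tag{7}$$
*queries. In sufficiently large dimension, there are a $C^\infty$ function $f$ satisfying Assumption 1, with $(\nu,H)$-Hölder Hessian, and a $\sigma$-inexact oracle for which the upper-level output $\hat x$ satisfies*
$$\|\nabla_xf(\hat x,y)\|\ge2\epsilon\quad\text{for every }y.$$
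*In particular, $\|\nabla\varphi(\hat x)\|\ge2\epsilon$. This holds even if the oracle reports $f$ and $\nabla_xf$ exactly.*

Combining the theorems with $H=\infty$ gives the characterization.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, if $\kappa\ge C$, $L\Delta/\epsilon^2\ge C$ and $0\le\sigma\le\epsilon/400$, then*
$$c\,e^{c\kappa\sigma^2/\epsilon^2}\ \le\ \frac{\mathcal N}{\sqrt\kappa\,L\Delta\,\epsilon^{-2}}\ \le\ C\Lambda^2e^{C\kappa\sigma^2/\epsilon^2}.$$

Thus errors of order $\epsilon/\sqrt\kappa$ cost at most logarithmic factors, whereas $\sigma=\epsilon/400$ costs a factor $e^{\Theta(\kappa)}$. For finite $H$, the bound (7) still grows exponentially in $\kappa$ as $\mu\to0$ with $\sigma>0$ and the other parameters fixed. We do not claim that it is tight for finite $H$.

**Proposition 1.** *Theorem 2 extends in each of the following ways.*

*i. It remains true if every query $(x,y)$ also returns a lower-level solution $\tilde y$ with $\|\nabla_yf(x,\tilde y)\|\le\sigma$.*

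*ii. Let $\sigma>0$. Consider a randomized algorithm that sees only inexact gradients, makes at most (7) queries, and whose queries and output have norm at most some $\mathcal R$ independent of the dimension. On some instance and oracle, the conclusion of Theorem 2 holds with probability at least $1/2$.*

## 5 THE HARD INSTANCE

In a standard chain construction, each link lowers the objective, so the gap limits the length of the chain. We arrange exponentially many links along the depth-first traversal of a binary tree. Entering a node activates a lower-level direction whose contribution to the maximum cancels the descent available at that node. This keeps the gap small.

With exact gradients, that direction would be visible and would let an algorithm skip the node's subtree. The inexact oracle hides it until the subtree has been traversed. Only ancestors of the current node need to be hidden, so a tree of height $N$ requires an error of order only $\sqrt N$.

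**Scalar Functions.** Fix a $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0\le\omega'\le2$. Define
$$\beta(t)=\omega(t-1),\qquad\chi(t)=\int_0^t\omega(3-|s|)\,ds,\qquad\chi_S(t)=S\chi(t/S).$$
Then $0\le\chi'\le1$, $|\chi|\le3$ and $|\chi''|\le2$. Also $\chi(t)=t$ for $|t|\le2$, and $\chi(t)\ge t$ for $t\le2$. Choose the absolute constants
$$K=3+6\|\omega''\|_\infty,\qquad R=100,\qquad S=KR,\qquad A=KR^2.$$
For a *gate* $\gamma\in[0,1]$, let
$$P(\gamma,t)=\int_0^{-t}\omega(s)\,ds-\gamma(\chi(t)+3),\qquad Q(\gamma,t,a)=(a-R)t+R\big[(1-\gamma)\chi_S(t)-3S\gamma\big].$$
Both functions are nonincreasing in $\gamma$. Directly from the definitions,
$$\begin{gathered}P(\gamma,t)\ge-6\gamma,\qquad\partial_tP(0,0)=0,\qquad\partial_tP(1,t)\le-1\ \text{ for }t\le2,\\ \partial_tQ(0,0,a)=a,\qquad\partial_tQ(1,t,a)=a-R.\end{gathered}\tag{8}$$

**Variables.** Fix integers $T,m\ge1$ and $N\ge0$. Take $T$ complete binary trees of height $N$, with roots $\rho_1,\dots,\rho_T$. The children of an internal node $v$ are $v0$ and $v1$.

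Each node has upper-level variables $s_v,t_v,o_v\in\mathbb R$ and $u_v\in\mathbb R^{3m-1}$, and a lower-level variable $y_v\in\mathbb R^{3m}$. Collect these into $X$ and $Y$, respectively. Put
$$(Dy_v)_i=y_{v,i+1}-y_{v,i},\qquad a_v=\frac1{\sqrt m}\sum_{i\le m}y_{v,i},\qquad b_v=\frac1{\sqrt m}\sum_{i>2m}y_{v,i}.$$

**Objective.** For an internal node, let $\gamma_v=\beta(s_v)\beta(o_{v1})$ and
$$\begin{aligned}F_v={}&A\,\omega(s_v)\chi_A(a_v)+2m\langle u_v,Dy_v\rangle-\tfrac K2\|y_v\|^2+Q(\gamma_v,t_v,a_v)+P(\beta(b_v),o_v)\\&+7A\Big[P\big(\beta(s_v),s_{v0}\big)+P\big(\beta(s_v)\beta(o_{v0}),s_{v1}\big)\Big].\end{aligned}\tag{9}$$
For a leaf, let $\gamma_v=\beta(s_v)$ and omit the second line. Finally, set
$$F(X,Y)=\sum_vF_v+7A\,P(1,s_{\rho_1})+7A\sum_{i=2}^TP\big(\beta(o_{\rho_{i-1}}),s_{\rho_i}\big).\tag{10}$$
Every $s_v$ is the second argument of exactly one term $7A\,P(\gamma,s_v)$. We call this $\gamma$ the *incoming gate* of $v$.

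**Lemma 8.** *The function $F$ has the following properties.*

*i. It is $1$-strongly concave in $Y$.*

*ii. The second and third derivatives of $F-2m\sum_v\langle u_v,Dy_v\rangle$ are bounded in norm by an absolute constant $M\ge1$.*

*iii. $\max_YF(0,Y)=F(0,0)\le0$, and $\max_YF(X,Y)\ge-42AT$ for every $X$.*

**Lemma 9.** *If $o_{\rho_T}\le2$, then $\|\nabla_XF(X,Y)\|\ge1$ for every $Y$.*

**Order of Discovery.** Partition the coordinates into ordered groups, one tree after another. The subtree of $v$ is listed as follows:

1. the singleton $s_v$;
2. the subtrees of $v0$ and then $v1$, if $v$ is internal;
3. the *entry group* $\{t_v,\ y_{v,1},\dots,y_{v,m},\ u_{v,1},\dots,u_{v,m-1}\}$;
4. the singletons $u_{v,m},\ y_{v,m+1},\ u_{v,m+1},\ \dots,\ y_{v,2m},\ u_{v,2m}$;
5. the *exit group*, consisting of the remaining coordinates of $y_v$ and $u_v$;
6. the singleton $o_v$.

There are $J=T(2^{N+1}-1)(2m+5)$ groups and at most $3J$ coordinates. The last group is $o_{\rho_T}$.

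**Lemma 10.** *Suppose $(X,Y)$ is supported on the first $j\ge0$ groups. The part of $\nabla F(X,Y)$ outside the first $j+1$ groups has only $Y$-components, and its norm is at most $A\sqrt N$.*

## 6 CONCLUSION

For smooth nonconvex–strongly-concave problems with $\sigma\le\epsilon/400$, the deterministic cost of gradient errors is exponential in $\kappa\sigma^2/\epsilon^2$. This ratio counts the descent steps that the uncertainty in the lower-level value can conceal. Algorithm 1 has large constants and is intended to establish this complexity law.

Three questions remain open. The first is the tight exponent under a Hölder Hessian. The second is the corresponding law for general bilevel problems under a KKT criterion. The third concerns dimension: our deterministic instances have dimension proportional to the query bound, and we do not know whether the gradient-only problem stays hard in dimension polynomial in $\kappa$.

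## REFERENCES

[1] Anonymous. Accelerating first-order methods for bilevel optimization under general smoothness. Manuscript under review.

[2] L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.

[3] J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

[4] T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[5] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

[6] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[7] L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

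[8] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

[9] C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

[10] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[11] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[12] A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553.

[13] Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.

[14] C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

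[15] J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

[18] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[19] H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 2019.

[20] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

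[21] T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

## APPENDIX

## A PROOF OF LEMMAS IN SECTION 2

### A.1 Proof of Lemma 1

The optimality condition in (2) is $x(w,y)=w-\nabla_xf(x(w,y),y)/(2L)$. Together with the envelope theorem, it gives part i.

Let $d$ be the difference of two arguments of $\psi$, and let $e$ be the difference of the corresponding gradients. The optimality condition gives $\|e\|\le L(\|d\|+\|e\|/(2L))$, so $\|e\|\le2L\|d\|$. An infimum of $\mu$-strongly concave functions is $\mu$-strongly concave. This proves part ii.

Taking $x=0$ in (2) gives $\Phi(0)\le\varphi(0)$. If $y$ maximizes $\psi(w,\cdot)$ and $x=x(w,y)$, then $\nabla_yf(x,y)=0$. Hence $\Phi(w)=\varphi(x)+L\|x-w\|^2\ge\inf\varphi$, proving part iii. ∎

### A.2 Proof of Lemma 2

The function $f+r$ is concave in $y$. Write $x_1=x(w,y)$, $x_2=x(w,y')$ and $\bar y=(y+y')/2$. For every $x$, concavity in $y$ and strong convexity in (2) give
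$$f(x,\bar y)+r(\bar y)+L\|x-w\|^2\ge\frac{\tilde\psi(w,y)+\tilde\psi(w,y')}2+\frac L4\big(\|x-x_1\|^2+\|x-x_2\|^2\big).$$
The last term is at least $\frac L8\|x_1-x_2\|^2$. Minimize over $x$ and apply Lemma 1(i). ∎

## B PROOF OF LEMMAS IN SECTION 3

### B.1 Proof of Lemma 3

The map $\mathcal T(x)=w-\nabla_xf(x,y)/(2L)$ is a $\frac12$-contraction with fixed point $x(w,y)$. It is evaluated with error at most $\sigma/(2L)$. Thus $d_j=\|x^j-x(w,y)\|$ satisfies
$$d_j\le2^{-j}d_0+\sigma/L,\qquad d_0\le\|\nabla\psi(w,y)\|/(2L).$$
The loop stops once $d_j+d_{j+1}\le3\sigma/L$, if not earlier, which gives the query bound. At termination, $d_j\le2\|\mathcal T(x^j)-x^j\|\le7\sigma/L$. The returned vector therefore has error at most $Ld_j+\sigma\le8\sigma$. ∎

### B.2 Proof of Lemma 4

Let $\Psi$ be $2L$-smooth and $\mu$-strongly convex. First consider (4) with $\hat q=-g$, where $g=\nabla\Psi(\xi)$. Put $\bar v=(1-\theta)v+\theta\xi$. Then
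$$\theta\bar v=\xi-(1-\theta)y,\qquad\theta v^+=y^+-(1-\theta)y.\tag{11}$$
For any point $u$,
$$\begin{aligned}\Psi(y^+)&\le\Psi(\xi)-\tfrac1{4L}\|g\|^2,\\ \Psi(\xi)&\le(1-\theta)\Psi(y)+\theta\Psi(u)+\theta\langle g,\bar v-u\rangle-\tfrac{\theta\mu}2\|\xi-u\|^2,\\ \tfrac\mu2\|v^+-u\|^2&\le\tfrac{(1-\theta)\mu}2\|v-u\|^2+\tfrac{\theta\mu}2\|\xi-u\|^2-\theta\langle g,\bar v-u\rangle+\tfrac1{4L}\|g\|^2.\end{aligned}$$
Adding these shows that $\mathcal E=\Psi(y)-\Psi(u)+\frac\mu2\|v-u\|^2$ satisfies $\mathcal E^+\le(1-\theta)\mathcal E$.

Now take $\Psi=-\psi(w,\cdot)$, and let $u$ be its minimizer. An inexact step is an exact step for $\Psi+\langle e,\cdot\rangle$, where $\|e\|\le\eta$. Applying the preceding inequality to this function and using (11),
$$\mathcal E^+\le(1-\theta)\mathcal E-\theta\langle e,v^+-u\rangle\le(1-\theta)\mathcal E+\theta\big(\mathcal E^+/2+\eta^2/\mu\big).$$
It follows that $\mathcal E_k\le(1-\theta/2)^k\mathcal E_0+2\eta^2/\mu$. Strong convexity gives $\mathcal E_0\le\bar G^2/\mu$, so the final value is at most $\zeta$. Moreover, $\mathcal E_k\le3\bar G^2/\mu$ for all $k$. Hence all the points $y,v,\xi$ are within $\sqrt6\,\bar G/\mu$ of $u$. ∎

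### B.3 Proof of Lemma 5

By smoothness and Lemma 4, both $\|\nabla_y\psi(w_0,y_0)\|$ and $\|\nabla_y\psi(w,y')\|$ are at most $2\sqrt{L\zeta}$. Lemma 1(ii) then gives $\|\nabla_y\psi(w,y_0)\|\le G$.

The quantity $I$ is a left Riemann sum along $(w_0,y_0)\to(w,y_0)\to(w,y')$. Gradient errors contribute at most $E/2$. On the first segment, the quadrature error is at most $L\|d_w\|^2/m_0\le\eta\|d_w\|$. On the second, concavity makes the integrand monotone, with total variation at most $2G\|d\|$. The quadrature error there is at most $2G\|d\|/m_0\le\eta\|d\|$. The total error is thus at most $E$.

If (5) holds, then
$$\Phi(w)\le\psi(w,y')+\zeta\le\psi_0+I+E+\zeta\le\Phi(w_0)-\delta.\qquad∎$$

## C PROOF OF THE UPPER BOUND IN SECTION 4

Since $\eta\le\epsilon/50$, we have $\eta h\le0.03\delta$ and $Lh^2=9\delta/128$. Consequently,
$$\eta h+Lh^2\le\delta/4,\qquad\eta h+5Lh^2\le\delta/2,\qquad4\eta h\le\delta/8.\tag{12}$$

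### C.1 Proof of Lemma 6

We use downward induction on $k$. A call at depth $n$ returns only if (5) fails. Then Lemma 5, (6) and (12) give
$$\tilde\psi(w,y')\ge\psi_0-\zeta-\delta-2E+r(y')\ge\psi_0-4\zeta-\delta-n\delta/8.$$
This is at least $\tau_n-\delta/4$, because $n\delta/8\ge11\zeta+7\delta/4$.

For $k<n$, it suffices to show that each pass preserves
$$\tilde\psi(w,y)\ge\tau_k-W\delta,\tag{13}$$
since the loop exits with $W\le1/4$.

*Ascent pass.* The step has length $s=\epsilon/(8L)$. It increases $\tilde\psi$ by at least
$$s(2\epsilon/3-\eta)-Ls^2-4\eta s\ge s\epsilon/4=\delta.$$
Thus (13) holds with $W-1$.

*Recursive pass.* Let $w'=w-\delta\hat p/\|\hat p\|^2$ and $p=\nabla_w\psi(w,y)$. Then $\|w-w'\|\le h$ and $|\langle p,w-w'\rangle-\delta|\le\eta h$. By smoothness and (12),
$$\tilde\psi(w',y)\ge\tau_k-W\delta-\delta-\eta h-Lh^2\ge\tau_{k+1}-(W+1)\delta.$$
The induction hypothesis therefore applies to the recursive call and gives $\tilde\psi(w',y')\ge\tau_k-\delta/2$.

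Put $p'=\nabla_w\psi(w,y')$ and $b=\|p-p'\|$. Smoothness gives
$$\tilde\psi(w,y')\ge\tilde\psi(w',y')+\langle p',w-w'\rangle-Lh^2\ge\tau_k+\delta/2-\eta h-hb-Lh^2.$$
Since $b^2/(16L)-hb\ge-4Lh^2$, (12) implies $\tilde\psi(w,y')+b^2/(16L)\ge\tau_k$. By Lemma 2,
$$\tilde\psi\Big(w,\frac{y+y'}2\Big)\ge\frac{\tilde\psi(w,y)+\tau_k}2\ge\tau_k-\frac W2\delta.$$
This is (13) with $W/2$. ∎

### C.2 Proof of Lemma 7

Consider a call at depth below $n$ with initial argument $W$. Each pass reduces this variable by more than $1/8$, so there are at most $8W$ passes. At the $i$-th recursive pass, counting from zero, its value $W^{(i)}$ satisfies $1/4<W^{(i)}\le2^{-i}W$. The arguments passed to the children therefore sum to at most
$$\sum_i(W^{(i)}+1)\le5\sum_iW^{(i)}\le10W.$$
Thus the initial arguments at depth $k$ sum to at most $10^kW_0$. Each of them is at least one. Both counts follow, and the epoch is finite.

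Suppose the root call returned a point $y$. It starts with $\tilde\psi(w_0,y_0)=\psi_0=\tau_0-W_0\delta$, so Lemma 6 would give $\tilde\psi(w_0,y)>\psi_0+7\zeta$.

On the other hand, let $y^\circ$ maximize $\psi(w_0,\cdot)$. Lemma 4 and strong concavity give $\|y_0-y^\circ\|\le\sqrt6\,\eta/\mu$. By (6),
$$\begin{aligned}\t\tilde\psi(w_0,y)&\le\psi_0+\zeta-\tfrac\mu2\|y-y^\circ\|^2+4\eta\|y-y^\circ\|+4\eta\|y^\circ-y_0\|\\&\le\psi_0+(3+8+4\sqrt6)\eta^2/\mu<\psi_0+7\zeta.\end{aligned}$$
This is a contradiction, so the root call never returns. ∎

### C.3 Proof of Theorem 1

By Lemmas 1, 5 and 7, the stopping rule applies within $1+\Delta/\delta$ epochs.

Since $\sigma\ge\epsilon/(400\sqrt\kappa)$, we have $G/\eta=\mathcal O(n\sqrt\kappa)$. At depth $n$, AGD has $\bar G\le G+2\eta$. Hence a call at that depth uses $\mathcal O(n\sqrt\kappa\Lambda)$ calls of Grad, including the quadrature.

It remains to bound the cost of Grad. By [21, Lemma 4.3], Assumption 1(i–ii) implies that $\varphi$ has a $2\kappa L$-Lipschitz gradient, equal to $\nabla_xf$ at the lower-level maximizer. With strong concavity, this gives
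$$\|\nabla f(x,y)\|\le2\sqrt{\kappa L(\varphi(x)-\inf\varphi)}+\sqrt{2\kappa L(\varphi(x)-f(x,y))}.$$
The same estimate holds for $\psi$ and $\Phi$, with $2L$ and $2\kappa$. Lemma 1(i) also implies $\|\nabla\psi(0,0)\|\le2\|\nabla f(0,0)\|$. Therefore
$$\|\nabla\psi\|=\mathcal O\big(\sqrt{\kappa L(\Delta+\zeta)}\big)$$
at the origin and at every anchor. By Lemmas 3 and 4, initialization costs $\mathcal O(\sqrt\kappa\Lambda^2)$ queries.

Within an epoch, $\|w-w_0\|\le nh$, and all AGD iterates lie within $\mathcal O(G/\mu)$ of $y_0$. Every other lower-level point is obtained from these by convex combinations and at most $10^nW_0$ steps of length $\epsilon/(8L)$. Thus $\|\nabla\psi\|/\sigma\le e^{\mathcal O(n+\Lambda)}$ wherever Grad is called, and each call costs $\mathcal O(n+\Lambda)$ queries.

The total is
$$\mathcal O\big((1+\Delta/\delta)\,10^nW_0\,n\sqrt\kappa\,\Lambda\,(n+\Lambda)\big).$$
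The theorem follows from $W_0\le n=\mathcal O(1+\kappa\sigma^2/\epsilon^2)$. ∎

## D PROOF OF LEMMAS IN SECTION 5

### D.1 Proof of Lemma 8

*Part i.* The functionals $a_v$ and $b_v$ have unit norm, and $y_v$ occurs only in $F_v$. Hence
$$\nabla^2_{y_v}F\preceq\big(\|\chi''\|_\infty+6\|\omega''\|_\infty-K\big)\mathrm{Id}\preceq-\mathrm{Id}.$$

*Part ii.* The functionals $s_v,t_v,o_v,a_v,b_v$ are orthonormal. Apart from $-\frac K2\|Y\|^2$, each remaining term depends on at most four of them, and its second and third derivatives are bounded by an absolute constant. Each functional occurs in at most five terms. For $k=2,3$, the $k$-th directional derivative along $z$ is therefore
$$\mathcal O\Big(\sum_{\text{terms}}\|z_{\text{term}}\|^k\Big)=\mathcal O(\|z\|^k),$$
where $z_{\text{term}}$ is the projection onto the functionals in that term.

*Part iii.* We have $F(0,Y)=-21A-\frac K2\|Y\|^2-3\sum_v\beta(b_v)$, which is maximized at $Y=0$. By (8), the terms of (10) outside $\sum_vF_v$ total at least $-42AT$. It suffices to prove $\max_{y_v}F_v\ge0$ for every $X$ and $v$.

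Let $\bar y$ have all entries equal to $R/\sqrt m$. At $y_v=\bar y$, we have $Dy_v=0$, $a_v=b_v=R$, $\chi_A(a_v)=R$ and $\frac K2\|y_v\|^2=\frac32A$. There are three cases.

- If $s_v\ge1$, take $y_v=\bar y$. Since $Q(\gamma_v,t_v,R)\ge-3RS=-3A$,
$$F_v\ge100A-\tfrac32A-3A-6-84A>0.$$
- If $s_v<1$ and $t_v\le2S$, take $y_v=0$. All gates in $F_v$ vanish, so $F_v\ge R(\chi_S(t_v)-t_v)\ge0$.
- If $s_v<1$ and $t_v>2S$, take $y_v=\bar y$. All gates containing $\beta(s_v)$ vanish, and $Q(0,t_v,R)\ge2RS=2A$. Hence $F_v\ge2A-\frac32A-6>0$. ∎

### D.2 Proof of Lemma 9

Suppose $\|\nabla_XF(X,Y)\|<1$. We prove by induction on the height of $v$ that, if its incoming gate equals one, then $o_v>2$.

Gates are nondecreasing in their arguments, while $P$ and $Q$ are nonincreasing in their gates. Thus differentiating through a gate always makes a nonpositive contribution.

First we show that $a_v\ge3$. Assume instead that $a_v<3$, so $\chi_A(a_v)\le3$. If $s_v\le2$, then (8) gives
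$$\partial_{s_v}F\le-7A+A\omega'(s_v)\chi_A(a_v)\le-A,$$
which is impossible. Hence $\beta(s_v)=1$. If $v$ is internal, the induction hypothesis gives $o_{v0}>2$ and then $o_{v1}>2$. Thus $\gamma_v=1$, whether or not $v$ is a leaf. But then $\partial_{t_v}F=a_v-R<-1$, a contradiction.

Next, the Cauchy–Schwarz inequality gives
$$|b_v-a_v|=\Big|\sum_{k=0}^{2m-1}\frac1{\sqrt m}\sum_{i=1}^m(Dy_v)_{i+k}\Big|\le2m\|Dy_v\|=\|\nabla_{u_v}F\|<1.$$
Therefore $\beta(b_v)=1$. If $o_v\le2$, then $\partial_{o_v}F\le-1$ by (8). Hence $o_v>2$, completing the induction.

The incoming gate of $\rho_1$ is one. Applying the claim to the roots in order gives $o_{\rho_T}>2$. ∎

### D.3 Proof of Lemma 10

Consider a group with index greater than $j+1$. This group, its predecessor, and all later groups vanish. We check each type of group.

- For $s_v$, the incoming gate has a factor $\beta$ evaluated at the preceding singleton, so the gate is zero. The derivative vanishes because $\partial_tP(0,0)=\omega'(0)=\beta'(0)=0$.
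- For $o_v$, the exit group vanishes, so $b_v=0$. The derivative vanishes for the same reasons.
- For a singleton in item 4 or an exit group, all adjacent variables in the bilinear term vanish. For the exit group, we also have $\beta'(b_v)=0$. These derivatives are zero.
- For an entry group, $\gamma_v=0$ and $t_v,y_v,u_v$ all vanish. The derivatives in $t_v$ and $u_v$ are zero. The derivative in $(y_{v,1},\dots,y_{v,m})$ has norm $A\omega(s_v)\le A$.

The last contribution can be nonzero only when $s_v$ lies in the first $j$ groups. In that case, group $j+1$ lies strictly between $s_v$ and the entry group of $v$. Hence $v$ is a proper ancestor of the node owning group $j+1$. There are at most $N$ such ancestors, and their contributions are orthogonal. ∎

## E PROOF OF THE LOWER BOUNDS IN SECTION 4

### E.1 Proof of Theorem 2

*Scaling.* Put $\ell_0=\ell/(8M)$ and choose
$$m=\Big\lfloor\frac L{8\sqrt{\ell_0\mu}}\Big\rfloor,\qquad T=\Big\lfloor\frac{\ell_0\Delta}{168A\epsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{\ell_0\sigma^2}{16A^2\mu\epsilon^2}\Big\rfloor.$$
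For small enough $c$, the hypotheses give $\mu\le\ell_0\le L/8$ and $m,T\ge1$. They also imply that $J-1\ge mT2^N$ is at least (7). Define
$$f_0(x,y)=\frac{4\epsilon^2}{\ell_0}F\Big(\frac{\ell_0x}{2\epsilon},\frac{\sqrt{\ell_0\mu}\,y}{2\epsilon}\Big).$$

By Lemma 8, this function is $\mu$-strongly concave in $y$. Since $\|D\|\le2$, its Hessian has norm at most $M\ell_0+4m\sqrt{\ell_0\mu}\le L$. Its two gaps in Assumption 1(iii) are at most $168AT\epsilon^2/\ell_0\le\Delta$ and zero, respectively. Moreover,
$$\|\nabla^2f_0(z)-\nabla^2f_0(z')\|\le M\ell_0\min\Big\{2,\frac{\ell_0\|z-z'\|}{2\epsilon}\Big\}\le\frac{2M\ell_0^{1+\nu}}{\epsilon^\nu}\|z-z'\|^\nu\le H\|z-z'\|^\nu.$$

We have $\nabla_xf_0=2\epsilon\nabla_XF$ and $\nabla_yf_0=2\epsilon\sqrt{\mu/\ell_0}\,\nabla_YF$. After scaling, the part of the gradient described in Lemma 10 has norm at most
$$2\epsilon A\sqrt{\mu N/\ell_0}\le\sigma/2.\tag{14}$$

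*The oracle.* Let $U$ and $V$ be matrices with $d=4J$ rows and orthonormal columns, indexed by the coordinates of $X$ and $Y$. Set
$$f(x,y)=f_0(U^\top x,V^\top y)-\tfrac\mu2\|y-VV^\top y\|^2.$$
This function satisfies the same smoothness, concavity and gap bounds.

At a query, let $j$ be the last nonzero group of $(U^\top x,V^\top y)$, with $j=0$ if there is none. The oracle deletes the components of $\nabla f$ along columns in groups beyond $j+1$. By Lemma 10 and (14), its error is at most $\sigma/2$ and its $x$-block is exact.

*Choosing the columns.* Treat the output as a final query, so there are at most $J$ queries. After query $i$, choose the columns of group $i$ orthogonal to the earlier columns of the same matrix and to the corresponding blocks of queries $1,\dots,i$. After the output, choose any remaining columns in the same way. The dimension $4J$ is sufficient.

In the coordinates $(U^\top x,V^\top y)$, query $i$ is then supported on groups before $i$. Its answer and its exact function value depend only on columns in groups up to $i$. The construction is therefore consistent with the final $f$.

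The output has $o_{\rho_T}=0$. Lemma 9 gives $\|\nabla_xf(\hat x,y)\|\ge2\epsilon$ for every $y$. Taking $y$ to be the lower-level maximizer gives the statement about $\nabla\varphi$. ∎

### E.2 Proof of Proposition 1

*Part i.* For fixed $X$, the function $F(X,\cdot)$ is a sum of functions of the individual groups. Suppose $X$ is supported on the first $j$ groups. Maximize exactly over the $Y$-coordinates in the first $j+1$ groups, and set the others to zero.

By separability, the remaining $Y$-gradient equals the part of $\nabla_YF(X,0)$ beyond group $j+1$. After scaling, its norm is bounded by (14). Mapping this point through $V$ uses only columns in the first $j+1$ groups. The choice of columns in Section E.1 therefore remains consistent.

*Part ii.* Use the same $f_0$. Draw $U$ and $V$ independently and uniformly among matrices with $d$ rows and orthonormal columns. Consider an ideal run in which query $i$ is answered as follows:

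1. Evaluate $\nabla f_0$ after setting the coordinates of groups $i,\dots,J$ to zero.
2. Keep its first $i$ groups and map the result through $U$ and $V$.
3. Add $-\mu(y-V_{<i}V_{<i}^\top y)$ to the $y$-block, where $V_{<i}$ contains the columns in groups before $i$.

This answer depends only on the query and on columns in groups up to $i$.

Let $\pi_i$ be the norm of the projection of query $i$ onto the columns in groups $i,\dots,J$. Condition on the algorithm's randomness and the earlier columns. The query is then fixed, and the remaining columns are uniform in their orthogonal complements. Hence
$$\mathbb E\,\pi_i^2\le\frac{3J\mathcal R^2}{d-3J}.$$
Choose $d$ large enough. By Markov's inequality and a union bound, with probability at least $1/2$ all queries and the output satisfy $\pi_i\le\min\{\sigma/(4L),\epsilon/\ell_0\}$.

On this event, every ideal answer has error at most $\sigma/2+(L+\mu)\pi_i\le\sigma$, and the output has $|o_{\rho_T}|\le1/2$. Let the actual oracle return the ideal answer when its error is at most $\sigma$, and the exact gradient otherwise. The actual and ideal runs agree on this event, so Lemma 9 applies. Averaging over $U$ and $V$ gives a fixed instance on which the conclusion holds with probability at least $1/2$. ∎
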